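# UNIVERSAL BOUNDS FOR THE CONVERGENCE OF MARKOV CHAINS IN TERMS OF STRONG MIXING

Claude

*Autonomous unpublished manuscript*

An irreducible aperiodic Markov chain with invariant distribution $\pi$ converges in total variation from $\pi$-almost every starting point. This paper gives a quantitative form of this theorem, with constants that do not depend on the chain. Suppose the $\pi$-average of the distance is small at time $m$. Then any log-convex bound on the strong mixing coefficient $\alpha$ that is small at time $m$ becomes, when multiplied by $2+\varepsilon$, a bound on the distance from all starting points outside a set of probability $\varepsilon$. The price is a change of time by a factor $1+\varepsilon$ and an additive term that decays exponentially in $t/m$. For reversible chains there is a matching lower bound. In particular, for a reversible chain that does not converge geometrically, the distance from almost every point is asymptotically $2\alpha$, up to an arbitrarily small relative change of time. Examples show that the exponential term, the change of time and, for the lower bound, reversibility cannot simply be dropped.

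## 1. Introduction.

Consider a Markov chain sampler with transition kernel $P$ and invariant distribution $\pi$. The error after $n$ steps from a point $x$ is

$$e_x(n)=\|P^n(x,\cdot)-\pi\|,$$

where the total variation norm is scaled so that $e_x(n)\le2$. Theorem 1 of Tierney (1994) states that $e_x(n)\to0$ for $\pi$-almost all $x$ if $P$ is $\pi$-irreducible and aperiodic. There is little room to weaken these hypotheses; see Scheutzow and Schindler (2021) for necessary and sufficient conditions and Forré (2026) for a recent treatment. The theorem is silent on the size of the error.

Upper bounds on subgeometric rates are usually derived from moments of return times or from drift conditions [Nummelin and Tuominen (1983), Tuominen and Tweedie (1994), Douc, Fort, Moulines and Soulier (2004)]. Lower bounds come from further drift conditions, which in polynomial examples identify the exponent up to an arbitrarily small loss [Brešar and Mijatović (2024), Brešar, Mijatović and Roberts (2025)]. Exact asymptotics are known for renewal sequences and for correlations under tail assumptions on a return time [Rogozin (1973), Sarig (2002), Gouëzel (2004)].

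This paper compares $e_x$ with the mixing coefficients

$$\alpha(n)=\sup_{A,A'}\Big|\int_AP^n(x,A')\,\pi(dx)-\pi(A)\pi(A')\Big|,\qquad \beta(n)=\frac12\int e_x(n)\,\pi(dx).$$

The closest earlier work is that of Bolthausen (1982) and Rio (2017), Chapter 9, who relate the convergence of weighted series in $\alpha$ and $\beta$ to moments of return times. Such results fix neither the leading constant nor the error at a given time. Bradley (2022) constructs reversible chains for which $\alpha$ and $\beta$ have a prescribed subexponential order.

Theorem 1 below bounds $e_x$ and $\beta$ by essentially twice any small log-convex majorant of $\alpha$, for every chain satisfying Tierney's hypotheses. Theorem 2 concerns reversible chains, which include Metropolis kernels and random scan Gibbs samplers. It provides, for each $\varepsilon$, a constant $\gamma$ depending on $\varepsilon$ alone such that $\beta(m)\le\gamma$ implies

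$$e_x((1+\varepsilon)t)\le(2+\varepsilon)\alpha(t)+e^{-\gamma t/m},\qquad 2\alpha((1+\varepsilon)t)\le(1+\varepsilon)e_x(t)+e^{-\gamma t/m}$$

for all $t\ge m/\gamma$ and all $x$ outside one set of probability at most $\varepsilon$. No drift condition, transition density or regularity of the decay is assumed. The bounds apply uniformly to families of chains of growing size or dimension.

Section 2 collects some tools. Section 3 proves the two theorems and derives their limiting forms. Section 4 gives examples that show the limits of these results.

## 2. Some preliminary results.

### 2.1. *Notation and definitions.*

As in Tierney (1994), the state space has a countably generated $\sigma$-algebra. Throughout, $P$ is $\pi$-irreducible and aperiodic and $\pi P=\pi$. Tierney's theorem is used only through its consequence $\beta(n)\to0$.

The sequences $e_x$, $\alpha$ and $\beta$ are nonincreasing. At a real argument $t$ they are evaluated at $\lfloor t\rfloor$. The signed measure $\pi(dx)(P^n(x,dy)-\pi(dy))$ has norm $2\beta(n)$ and zero marginals. It therefore takes values of equal modulus on the four rectangles formed by $A$, $A'$ and their complements, which gives

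$$2\alpha\le\beta. \tag{1}$$

A *rate function* is a positive, continuous, nonincreasing function $r$ on $[0,\infty)$ with convex logarithm. Sums of rate functions are rate functions. A rate function is *subgeometric* if $r(t)\to0$ and $t^{-1}\log r(t)\to0$. For $\pi(F)>0$ we write $\nu_F=\pi(\cdot\mid F)$.

### 2.2. *Regeneration.*

Fix $\delta\in(0,1/20]$ and an integer $m\ge1$ with $\beta(m)\le\delta^4$. We work with the kernel $R=P^{2m}$ and put

$$T_n(x,\cdot)=R^n(x,\cdot)-\pi,\qquad \hat e_x(t)=e_x(2m\lfloor t\rfloor),\qquad\hat\beta(t)=\beta(2m\lfloor t\rfloor).$$

The first step is a version of the two-step argument of Aldous and Diaconis (1987). Let $p$ be the minimum of 1 and the density of the absolutely continuous part of $\pi(dx)P^m(x,dy)$ with respect to $\pi\otimes\pi$. Then $\int(1-p)\,d(\pi\otimes\pi)\le\delta^4$, and $P^m(x,dy)\ge p(x,y)\pi(dy)$ for almost all $x$. Let $B$ consist of the points $x$ at which this inequality holds and both $\int(1-p(x,z))\pi(dz)$ and $\int(1-p(z,x))\pi(dz)$ are at most $\delta^2$. Put $\theta=1-2\delta^2$. Markov's inequality and the bound $p(x,z)p(z,y)\ge p(x,z)+p(z,y)-1$ give

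$$\pi(B)\ge\theta,\qquad R(x,\cdot)\ge\theta\,\pi(\cdot\cap B)\quad\text{for }x\in B. \tag{2}$$

Now let $A,F\subset B$ have positive probability. We use the splitting construction of Nummelin (1984) with

$$s=\theta\pi(F)1_A,\qquad Q(x,\cdot)=R(x,\cdot)-s(x)\nu_F\ge0.$$

Let $N$ be the number of steps before the first regeneration, so that $P_x(N\ge n)=Q^n1(x)$ and $P_x(N=n)=Q^ns(x)$. Define

$$h(n)=\frac{\nu_FT_n(A)}{\pi(A)}\quad(n\ge0),\qquad h(-1)=H=\frac1{\theta\pi(A)\pi(F)}-1 .$$

Then $h(n)\to0$. By the Cauchy–Schwarz inequality,

$$h(n)^2\le(\pi(A)^{-1}-1)(\pi(F)^{-1}-1)\le H^2\qquad(n\ge0).$$

Decomposing at the first regeneration gives

$$R^n(x,\cdot)=Q^n(x,\cdot)+\sum_{k<n}P_x(N=k)\,\nu_FR^{n-1-k}.$$

Apply this to the function $1_A/\pi(A)=(1+H)s$, and then integrate with respect to $\pi$, to obtain

$$\frac{T_n(x,A)}{\pi(A)}=\sum_{k\le n}P_x(N=k)h(n-1-k)-P_x(N>n), \tag{3}$$

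$$P_\pi(N>n)=\sum_{k\le n}P_\pi(N=k)h(n-1-k). \tag{4}$$

Let $N'\ge0$ be an integer variable, independent of $N$, with $\Pr(N'>n)=\frac12\|\nu_FT_n\|$. The same decomposition shows that

$$\hat e_x(1+t)\le2P_x(N+N'>t),\qquad\hat\beta(1+t)\le P_\pi(N+N'>t). \tag{5}$$

Invariance of $\pi$ gives

$$\pi Q^k-\pi Q^{k+1}=(1+H)^{-1}\nu_FQ^k. \tag{6}$$

Decomposing at the last regeneration therefore yields $\nu_FR^n=\sum_{k\le n}(1+h(n-1-k))(\pi Q^k-\pi Q^{k+1})$. Hence

$$2\Pr(N'>n)\le P_\pi(N>n)+\sum_{k\le n}P_\pi(N=k)\,|h(n-1-k)|. \tag{7}$$

### 2.3. *Tails of sums.*

The next lemma is a truncated exponential bound in the style of Fuk and Nagaev (1971).

**LEMMA 1.** *Let $r$ be a rate function with $r(0)\le1$. Let $\mu_1,\dots,\mu_j$ be measures on $(0,\infty)$ with $\mu_i(u,\infty)\le r(u)$ for all $u\ge0$. For $\varepsilon,t>0$,*

$$(\mu_1\otimes\cdots\otimes\mu_j)\Big\{\max u_i\le t,\ \sum u_i>(1+\varepsilon)t\Big\}\le\eta^jr(t),$$

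*where $\eta=(1+1/\varepsilon)\,r(0)^{\varepsilon/(1+\varepsilon)}$.*

PROOF. Put $q=1/(1+\varepsilon)$. Log-convexity gives $r(u)\le r(t)^{u/t}$ for $u\le t$, so $\prod r(u_i)^q\le r(t)$ on the set in question. Its measure is thus at most $r(t)\prod\int r^{-q}d\mu_i$. Since $\mu_i\{r<v\}\le\min(v,r(0))$, each integral is at most $\int_0^\infty\min(y^{-1/q},r(0))\,dy=\eta$. □

Brown (1999) represents stationary hitting times of reversible chains as geometric sums. Without reversibility, (4) still gives domination by such a sum.

**LEMMA 2.** *For each $\varepsilon\in(0,1)$ there is $\delta_0(\varepsilon)>0$ with the following property. Let $L\ge1$ be an integer and let $r$ be a rate function with $r(0)\le\delta_0(\varepsilon)$. If $|h(n)|\le r(n-L)$ for $n\ge L$, then for $t>0$*

$$P_\pi(N>(1+2\varepsilon)t)\le(1+\varepsilon)r(t)+\exp\Big\{-\frac{\varepsilon t}{(L+2)(1+H)}\Big\}. \tag{8}$$

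*If also $\frac12\|\nu_FT_n\|\le r(n-L)$ for $n\ge L$, then*

$$\hat\beta((1+2\varepsilon)t+L+2)\le(2+\varepsilon)r(t)+\exp\Big\{-\frac{\varepsilon t}{(L+2)(1+H)}\Big\}. \tag{9}$$

PROOF. Let $W\ge1$ be an integer variable, independent of $N$, with

$$H\Pr(W>i)=\sup_{n\ge i-1}|h(n)|,\qquad i\ge0. \tag{10}$$

By (4), $P_\pi(N>n)\le HP_\pi(N\le n<N+W)$. With $\rho=H/(1+H)$, this reads

$$P_\pi(N>n)\le\rho\,P_\pi(N+W>n).$$

Let $S=W_1+\dots+W_J$, where the $W_i$ are copies of $W$, $\Pr(J=j)=(1-\rho)\rho^j$ for $j\ge0$, and all variables are independent. The tail of $S$ satisfies the same relation with equality. Since $W\ge1$, induction on $n$ shows that $S$ is stochastically larger than $N$.

Put $V_i=(W_i-L-2)^+$, so that $S\le(L+2)J+\sum_{i\le J}V_i$. The probability that $(L+2)J>\varepsilon t$ is at most $\rho^{\varepsilon t/(L+2)}$, which is bounded by the exponential term in (8).

Let $\mu$ be $H$ times the law of $V_1$, restricted to $(0,\infty)$, and let $M$ be its mass. By (10), $\mu(u,\infty)\le r(\lfloor u\rfloor+1)\le r(u)$. As $EJ=H$, the probability that some $V_i$, $i\le J$, exceeds $t$ is at most $r(t)$. The number of positive $V_i$ equals $j$ with probability $M^j/(1+M)^{j+1}$, so on that event their joint law is dominated by $\mu^{\otimes j}$. If none exceeds $t$ and their sum exceeds $(1+\varepsilon)t$, then $j\ge2$. Lemma 1 gives

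$$\Pr\Big(\sum_{i\le J}V_i>(1+\varepsilon)t\Big)\le\Big(1+\sum_{j\ge2}\eta^j\Big)r(t).$$

Choosing $\delta_0\le1$ so that $2\sum_{j\ge2}\eta^j\le\varepsilon$ proves (8).

Under the additional assumption, $V'=(N'-L-1)^+$ has tail at most $r$. Adding this independent summand replaces the last bound by $(2+2\sum_{j\ge2}\eta^j)r(t)$. Now (9) follows from (5). □

### 2.4. *A set of good starting points.*

From here on, $N$, $N'$, $h$ and $H$ refer to the choice $A=F=B$ unless another choice is stated. In this case

$$|h(n)|\le3\delta^2\ (n\ge0),\qquad \max\{H,\ P_\pi(N>0),\ P_x(N>0),\ \Pr(N'>0)\}\le7\delta^2\ (x\in B). \tag{11}$$

Put $\sigma=\delta^{1/8}$. By (6), $\int_BP_x(N\ge k)\pi(dx)\le2P_\pi(N=k)$. For $t\ge1/\delta$ the interval $(t,(1+\sigma)t]$ contains at least $\sigma t/2$ integers $k$. Summing over them gives

$$\int_BP_x(N>(1+\sigma)t)\,\pi(dx)\le\frac4{\sigma t}P_\pi(N>t).$$

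Let $G$ be the set of $x\in B$ such that $P_x(N>(1+\sigma)t)\le t^{-1/2}P_\pi(N>t)$ at all times $t=(1+\sigma)^i/\delta$, $i\ge0$. By Markov's inequality,

$$\pi(B\setminus G)\le\frac{4\delta^{1/2}}\sigma\sum_{i\ge0}(1+\sigma)^{-i/2}\le16\delta^{1/4}.$$

By monotonicity,

$$P_x(N>(1+\sigma)^2t)\le t^{-1/2}P_\pi(N>t)\qquad\text{for }x\in G,\ t\ge1/\delta. \tag{12}$$

In the next proposition, $f\lesssim cr$ has the following meaning. For every $\varepsilon\in(0,1)$, if $\delta$ is below a threshold *depending only on $\varepsilon$*, then $f((1+\varepsilon)t)\le(c+\varepsilon)r(t)$ for all $t\ge0$.

**PROPOSITION 1.** *Let $r$ be a rate function with $\delta e^{-\delta t}\le r(t)\le2\delta$ for $t\ge0$ and $|h(n+1)|\le r(n)$ for $n\ge0$. Then*

$$P_\pi(N>\cdot)\lesssim r,\qquad\hat\beta(1+\cdot)\lesssim2r,\qquad\sup_{x\in G}\hat e_x(1+\cdot)\lesssim2r.$$

PROOF. For $t\le1/\delta$ we have $7\delta^2\le7e\delta\,r(t)$. So for a function bounded by $7\delta^2$, only times $t\ge1/\delta$ need to be checked. At these times, with $L=1$, the exponential term in (8) is at most $e^{-\varepsilon t/6}\le\varepsilon\delta e^{-\delta t}$ if $\delta$ is small. This proves the first assertion. By (11) and (12), it follows that $\sup_{x\in G}P_x(N>\cdot)\lesssim0\cdot r$.

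Let $\omega$ be $H$ times the law of $W$ in (10). Its mass is at most $7\delta^2$, and $\omega(u,\infty)\le r(u-3)$ for $u\ge3$. Thus $\omega(\cdot,\infty)\lesssim r$.

Suppose $\mu$ and $\mu'$ are measures on $[0,\infty)$ with masses $M,M'\le1$ and with tails $\lesssim r$. Apply Lemma 1, with rate function $2r$, to their restrictions to $(0,\infty)$ rescaled by $1/(1+\varepsilon)$. For small $\delta$ this gives

$$(\mu*\mu')((1+\varepsilon)^2t,\infty)\le M'\mu((1+\varepsilon)t,\infty)+M\mu'((1+\varepsilon)t,\infty)+\varepsilon r(t). \tag{13}$$

The sum in (7) is at most the tail at $n$ of the convolution of $\omega$ with the law of $N$ under $P_\pi$. By (13) and $H\le7\delta^2$, this tail is $\lesssim r$. So (7) gives $\Pr(N'>\cdot)\lesssim r$. Applying (13) to the two bounds in (5) proves the remaining assertions. □

## 3. Rates of convergence.

### 3.1. *General chains.*

The first theorem makes no assumption on the chain beyond Tierney's. The set of starting points does not depend on the rate function or on the time.

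**THEOREM 1.** *For each $\varepsilon\in(0,1)$ there is $\gamma>0$, depending only on $\varepsilon$, with the following property. Suppose $P$ is $\pi$-irreducible and aperiodic, $\pi P=\pi$, and $m\ge1$ is an integer with $\beta(m)\le\gamma$. Then there is a set $G$ with $\pi(G)\ge1-\varepsilon$ such that*

$$\max\{e_x((1+\varepsilon)t),\ \beta((1+\varepsilon)t)\}\le(2+\varepsilon)r(t)+e^{-\gamma t/m}$$

*for all $x\in G$, all $t\ge m/\gamma$ and every rate function $r$ satisfying $r(m)\le\gamma$ and $\alpha(n)\le r(n)$ for all integers $n\ge m$.*

PROOF. Take $\delta$ small in terms of $\varepsilon$, put $\gamma=\delta^4$, and let $G$ be the set of Section 2.4. Since $|h(n)|\le\alpha(2mn)/\pi(B)^2$, Proposition 1 applies to

$$\tilde r(u)=\pi(B)^{-2}r(2m(u+1))+\delta e^{-\delta u}.$$

Let $t\ge m/\gamma$ and $u=t/(2m)$. For small $\delta$ we have $2m(1+(1+\varepsilon/4)u)\le(1+\varepsilon)t$. The maximum in the theorem is therefore at most

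$$(2+\varepsilon/4)\tilde r(u)\le(2+\varepsilon/4)\theta^{-2}r(t)+3\delta e^{-\delta t/(2m)}.$$

This gives the result when $\delta$ is small enough. □

### 3.2. *Reversible chains.*

For a reversible chain the majorant can be replaced by $\alpha$ itself, and the inequality can be reversed.

**THEOREM 2.** *For each $\varepsilon\in(0,1)$ there is $\gamma>0$, depending only on $\varepsilon$, with the following property. Suppose $P$ is $\pi$-irreducible, aperiodic and reversible with respect to $\pi$, and $m\ge1$ is an integer with $\beta(m)\le\gamma$. Then there is a set $G'$ with $\pi(G')\ge1-\varepsilon$ such that, for all $x\in G'$ and $t\ge m/\gamma$,*

$$e_x((1+\varepsilon)t)\le(2+\varepsilon)\alpha(t)+e^{-\gamma t/m}, \tag{14}$$

$$2\alpha((1+\varepsilon)t)\le\beta((1+\varepsilon)t)\le(1+\varepsilon)e_x(t)+e^{-\gamma t/m}. \tag{15}$$

The difficulty in (15) is that a slowly decaying component can cancel at a particular starting point. The proof lets the chain regenerate on the set where this happens and concludes that the set is small.

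PROOF. It suffices to take $\varepsilon\le1/10$ and prove the theorem with a fixed multiple of $\varepsilon$ in place of $\varepsilon$. We choose $\delta$ small in terms of $\varepsilon$, then $\kappa\le\delta$ small in terms of $\varepsilon$ and $\delta$, and finally $\gamma\le\delta^4$ small in terms of all three. None of these choices depends on the chain.

The operator $R=(P^m)^2$ is self-adjoint and nonnegative on $L^2(\pi)$. Write $h_F$ and $N_F$ for the objects of Section 2.2 when $A=F$. Then

$$h_F(n)=\int_{[0,1)}z^n\,\xi_F(dz),\qquad n\ge0,$$

where $\xi_F$ is the spectral measure of $1_F/\pi(F)-1$. It has no mass at 1 because $h_F(n)\to0$. The integral extends $h_F$ to a nonincreasing function on $(0,\infty)$ that is either zero or positive and log-convex. Proposition 1 applies to

$$r(t)=h(t+1)+\delta e^{-\delta t}. \tag{16}$$

Since $h(u+1)\le\theta^{-2}\alpha(2mu)$, inequality (14) follows as in the proof of Theorem 1.

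The main task is to find a set $G'$ with $\pi(G')\ge1-2\varepsilon$ such that

$$\hat e_x(t)\ge(2-\varepsilon)h((1+10\varepsilon)t)\qquad\text{if }x\in G',\ t>0\text{ and }h(t)\ge e^{-\kappa t}. \tag{17}$$

Put $\ell(t)=-t^{-1}\log h(t)$, and call $t$ *late* if $\ell(t)\le\kappa$. We may assume that late times exist. The function $t\ell(t)$ is concave, nondecreasing and, by (11), at least 1. So $\ell$ is nonincreasing, and the late times form a half-line contained in $[1/\kappa,\infty)$.

*Step 1: A test for small sets.* For $F\subset B$ put

$$c_F(n)=\int_FT_n(x,F)\,\pi(dx)\le\sup_{x\in F}\hat e_x(n).$$

We claim that, for every late integer $t$,

$$c_F(t)\le h((1+2\varepsilon)t)/t\quad\text{implies}\quad\pi(F)\le\ell(t)^{1/4}. \tag{18}$$

Let $b=\pi(F)>0$, so that $c_F=b^2h_F$. Let $g\in L^2(\pi)$ have mean zero and norm at most one, and put $f=R^{n/2}g$ for $n\ge1$. The spectral theorem and (2) give

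$$\frac1n\ge\langle f,(I-R)f\rangle\ge\theta\pi(B)\int_B(f-\nu_Bf)^2d\pi\ge\frac b2(\nu_Ff-\nu_Bf)^2.$$

The supremum of $\nu_Ff$ over such $g$ is $h_F(n)^{1/2}$. Hence

$$h_F(n)^{1/2}\le h(n)^{1/2}+(2/(bn))^{1/2}.$$

With $L=\lceil8/(b\delta)\rceil$, this and (11) give $h_F(L)\le\delta$.

Apply (8) to $N_F$ with rate function $h_F(L+\cdot)$, or with an arbitrarily small constant if this function is zero. The kernel $Q$ for $F$ dominates the one for $B$, so $N_F$ is stochastically larger than $N$. Also, the term $k=0$ in (4) shows that $h(u)\le2P_\pi(N>u)$ for $u\ge1$. Therefore

$$h((1+2\varepsilon)t)\le4h_F(t)+2\exp(-\varepsilon\delta b^3t/18).$$

Suppose $t$ is late and $b>\ell(t)^{1/4}$. For small $\kappa$ the last term is at most

$$2h(t)^4\le\tfrac12h(t)^2\le\tfrac12h((1+2\varepsilon)t).$$

Thus $c_F(t)\ge\ell(t)^{1/2}h((1+2\varepsilon)t)/8$. Since $\ell(t)\ge1/t$ and $t>64$, this proves (18).

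*Step 2: Treating many times together.* The bounds in (18) need not be summable along a geometric sequence of times, so we group the times. Put $\ell_j=\kappa(1+\varepsilon)^{-j}$ for $j\ge0$. Let $t_j$ be the least integer $t\ge\ell_j^{-2}$ with $\ell(t)\le\ell_j$, and ignore those $j$ for which there is none. Define

$$F_j=\{x\in B:\ \hat e_x(n)\le e^{-(1+4\varepsilon)\ell_jn}\text{ for some integer }n\ge3t_j/\varepsilon\}.$$

Partition $F_j$ into sets $F_{j,n}$ according to the least such $n$. Let $a=(1+3\varepsilon)\ell_j$, and let $\Pi$ be the spectral projection of $R$ for the interval $[e^{-a},1)$. Then

$$e^{-an}\|\Pi1_{F_{j,n}}\|_2^2\le c_{F_{j,n}}(n)\le e^{-(1+4\varepsilon)\ell_jn}.$$

By the triangle inequality,

$$\|\Pi1_{F_j}\|_2\le\sum_{n\ge3t_j/\varepsilon}e^{-\varepsilon\ell_jn/2}\le\frac4{\varepsilon\ell_j}e^{-3\ell_jt_j/2}.$$

Since $\ell_jt_j\ge t_j^{1/2}\ge1/\kappa$, it follows for small $\kappa$ that

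$$c_{F_j}(t_j)\le e^{-at_j}+16\varepsilon^{-2}t_je^{-3\ell_jt_j}\le\frac{e^{-(1+2\varepsilon)\ell_jt_j}}{t_j}\le\frac{h((1+2\varepsilon)t_j)}{t_j}.$$

So (18) gives $\pi(F_j)\le\ell_j^{1/4}$.

*Step 3: A lower bound with a polynomial loss.* Let $n_0$ be the least late integer and put $n_{i+1}=\lceil(1+\varepsilon)n_i\rceil$. Define $j=j(i)$ by $\ell_{j+1}<\ell(2n_i)\le\ell_j$; then $t_j$ exists. Put $c=(1+\varepsilon)(1+4\varepsilon)\le2$. If $n_i\ge3t_j/\varepsilon$, then for $x\in B\setminus F_j$,

$$\hat e_x(n_i)>e^{-c\ell_{j+1}n_i}\ge h(cn_i).$$

For each of the other indices $i$, define

$$A_i=\{x\in B:\hat e_x(n_i)\le h((1+2\varepsilon)n_i)/n_i\}.$$

Since $\ell(n_i)\le2\ell(2n_i)$, (18) gives $\pi(A_i)\le(2\ell_j)^{1/4}$. By the definition of $t_j$, such an index satisfies either $2n_i<\ell_j^{-2}$ or $t_j/2\le n_i<3t_j/\varepsilon$. For a given $j$ there are thus at most $K\log(1/\ell_j)$ such indices, where $K$ depends only on $\varepsilon$. The union of the sets $F_j$ and $A_i$ has probability at most

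$$\sum_{j\ge0}\big(1+2K\log(1/\ell_j)\big)\ell_j^{1/4},$$

which is less than $\varepsilon$ for small $\kappa$. Let $G'$ be $G$ with this union removed.

For $x\in G'$ we have $\hat e_x(n_i)\ge h(cn_i)/n_i$ for all $i$. If $t$ is late, then $[t,(1+2\varepsilon)t]$ contains some $n_i$. As $c(1+2\varepsilon)\le1+9\varepsilon$,

$$\hat e_x(t)\ge\frac{h((1+9\varepsilon)t)}{2t}\qquad\text{for }x\in G'\text{ and late }t. \tag{19}$$

*Step 4: Removing the loss.* Let $x\in G'$, let $t$ be late and put $v=(1+10\varepsilon)t$. If $h(v)\le t^{-2}h((1+9\varepsilon)t)$, then (17) follows from (19).

Otherwise the concave function $-\log h$ increases by less than $2\log t$ on $[v-\varepsilon t,v]$. At most one eighth of this increase occurs on the last eighth of the interval. So $v'=v-\varepsilon t/8$ satisfies $h(v')\le t^{1/4}h(v)$. For small $\delta$,

$$v/v'\ge1+\varepsilon/16\ge(1+\sigma)^2(1+\varepsilon/32).$$

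At late times the function (16) is at most $2h$. Hence (12) and Proposition 1 give

$$P_x(N>v)\le t^{-1/2}P_\pi(N>(1+\varepsilon/32)v')\le3t^{-1/2}h(v')\le3t^{-1/4}h(v).$$

Take $n=\lceil v\rceil$ in (3). All terms of the sum are nonnegative, and we keep only the term $k=0$. This gives

$$\hat e_x(t)\ge2T_n(x,B)\ge2\pi(B)\big(\theta\pi(B)-3t^{-1/4}\big)h(v)\ge(2-\varepsilon)h(v),$$

which proves (17).

*Step 5: Conclusion.* By (17), for all $u>0$ and $x\in G'$,

$$(2-\varepsilon)h((1+10\varepsilon)u)\le\hat e_x(u)+2e^{-\kappa u}.$$

Proposition 1 with the function (16) now gives

$$\hat\beta\big(1+(1+\varepsilon)(1+10\varepsilon)u\big)\le\frac{2+\varepsilon}{2-\varepsilon}\,\hat e_x(u)+6e^{-\kappa u}.$$

Take $u=\lceil t/(2m)\rceil$ with $t\ge m/\gamma$. If $\gamma$ is small enough, the left side is at least $\beta((1+13\varepsilon)t)$ and the right side is at most $(1+2\varepsilon)e_x(t)+e^{-\gamma t/m}$. Together with (1), this proves (15). □

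### 3.3. *Limiting behavior.*

For a subgeometric rate function $r$ and a nonincreasing function $f\ge0$, define

$$C_r(f)=\lim_{\varepsilon\downarrow0}\limsup_{t\to\infty}\frac{f((1+\varepsilon)t)}{r(t)}\in[0,\infty].$$

If $r$ is regularly varying, this is simply $\limsup f(t)/r(t)$. The first corollary identifies this constant for every chain covered by Tierney's theorem. It also shows that the factor 2 in Theorem 1 is the best possible.

**COROLLARY 1.** *Suppose $P$ is $\pi$-irreducible and aperiodic and $\pi P=\pi$. For each subgeometric rate function $r$,*

$$C_r(e_x)=C_r(\beta)=2C_r(\alpha)\qquad\text{for }\pi\text{-almost all }x.$$

PROOF. Suppose $C_r(\alpha)<c<\infty$. For large $m$, Theorem 1 applies to the rate function $c\,r(t/(1+\varepsilon))$. It gives

$$\limsup_{t\to\infty} f((1+\varepsilon)^2t)/r(t)\le(2+\varepsilon)c$$

for $f=\beta$ and for $f=e_x$, $x\in G$. Let $\varepsilon\to0$ along a sequence. Almost every $x$ belongs to infinitely many of the sets $G$. With (1), this shows that $C_r(\beta)=2C_r(\alpha)$ and that $C_r(e_x)\le C_r(\beta)$ almost everywhere. Both statements are immediate from (1) if $C_r(\alpha)=\infty$.

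Now suppose $c<\infty$ and $D=\{x:C_r(e_x)<c\}$ has positive probability. It remains to show that $C_r(\beta)\le c$. Fix $\varepsilon\in(0,1)$, and choose $\delta$ and $m$ in Section 2.2 so that $\pi(B)\ge1-\varepsilon$ and $\pi(B\cap D)>0$. For large $L$ the set

$$F=\{x\in B:e_x(n)\le c\,r(n/(1+\varepsilon))\text{ for all }n\ge2mL\}$$

has positive probability. Take $A=B$. For large $L$ all assumptions of Lemma 2 hold with the rate function

$$u\mapsto\frac c{2\pi(B)}\,r\Big(\frac{2m(u+L)}{1+\varepsilon}\Big).$$

So (9) gives

$$\limsup_{t\to\infty}\frac{\beta((1+\varepsilon)(1+3\varepsilon)t)}{r(t)}\le\frac{(2+\varepsilon)c}{2(1-\varepsilon)}.$$

Let $\varepsilon\to0$. □

For rates such as $\exp(-t^a)$, $0<a<1$, the change of time absorbs polynomial factors, and Corollary 1 is then close to the series criteria cited in Section 1. Its new content lies in slower and irregular rates, where the constant matters.

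For reversible chains the comparison holds at all large times. The condition $\beta(n)=O(\rho^n)$ for some $\rho<1$, excluded below, is equivalent for Harris recurrent chains to geometric ergodicity as defined by Tierney (1994). One direction follows by integration, and for the other one takes $M(x)=\sum\rho^{-n/2}e_x(n)$.

**COROLLARY 2.** *Suppose $P$ is $\pi$-irreducible, aperiodic and reversible with respect to $\pi$, and there is no $\rho<1$ with $\beta(n)=O(\rho^n)$. Then, for $\pi$-almost all $x$, any two of the functions $e_x$, $\beta$ and $2\alpha$, say $f$ and $g$, satisfy*

$$\limsup_{t\to\infty}\frac{f((1+\varepsilon)t)}{g(t)}\le1\qquad\text{for every }\varepsilon>0.$$

*In particular, if one of the three is regularly varying, then $e_x(n)\sim\beta(n)\sim2\alpha(n)$.*

PROOF. The supremum defining $\alpha$ is unchanged if indicators are replaced by functions with values in $[0,1]$. Reversibility and the Cauchy–Schwarz inequality then give

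$$\alpha(2n)=\sup_{0\le f\le1}\operatorname{Var}_\pi(P^nf). \tag{20}$$

This is a supremum of log-convex sequences, so it is log-convex. By (14) and (15), geometric decay of $\alpha$ would imply geometric decay of $\beta$. Hence $\alpha$ is positive and $\alpha(2n+2)/\alpha(2n)$ increases to 1.

It follows that $\alpha$ and $\beta$ decay more slowly than every exponential. By (15), so does $e_x$ for $x\in G'$. The exponential terms in (14) and (15) are therefore negligible. Letting $\varepsilon\to0$ along a sequence, as before, proves the assertion for the pairs $(f,g)=(e_x,2\alpha)$ and $(\beta,e_x)$. The other pairs follow from (1) by transitivity. □

The right side of (20) is the quantity controlled by a weak Poincaré inequality [Röckner and Wang (2001), Andrieu, Lee, Power and Wang (2023)]. For the chains of Corollary 2, a variance bound at time $n$ thus gives a total variation bound at time $(2+\varepsilon)n$ from almost every point. No square root is lost, and no initial density is needed.

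## 4. Some examples.

### 4.1. *The exponential term.*

Let $\pi$ be the law of a sequence of independent fair signs. Let $K$ independently keep each coordinate with probability $1/4$ and redraw it otherwise. The kernel $P(x,\cdot)=\frac12\pi+\frac12K(x,\cdot)$ is reversible, $\pi$-irreducible and aperiodic.

By the strong law of large numbers, $K^n(x,\cdot)$ is singular to $\pi$, so $e_x(n)=2^{1-n}$ for all $x$. The norm of $K$ on centered functions in $L^2(\pi)$ is $1/4$, so $\alpha(n)\le8^{-n}$. Thus the exponential term cannot be removed from Theorem 1 or from (14), and the corollaries do not extend to geometric rates.

### 4.2. *The change of time and reversibility.*

Both examples are products of independent finite, irreducible, aperiodic chains. Component $j$ has a state 0, and each of its other states carries a sign. The sign is chosen by a fair coin on leaving 0, is kept until the next return, and has no effect on the dynamics. Let $w_j\le2^{-j-1}$ be the stationary probability of the nonzero states. Let $d_j(n)$ be the stationary probability of avoiding 0 at times $0,\dots,n$, and let $e^{(j)}_y$ be the distance to equilibrium of component $j$ from $y$.

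By stationarity, a component started at 0 is nonzero at a given time with probability at most $2w_j$. So the product is an irreducible aperiodic chain on the countable set of sequences with finitely many nonzero terms. It satisfies

$$e_x(n)\le\sum_je^{(j)}_{x_j}(n),\qquad e_0^{(j)}(n)\le2w_j,\qquad\alpha(n)\ge d_j(n)/4.$$

The last inequality holds because $d_j(n)$ is the autocovariance of the sign of component $j$, taken to be zero at 0.

Suppose that, for given integers $c_j$, component $j$ can be chosen after the earlier ones with $w_j$ arbitrarily small and

$$\sum_{i<j}\max_ye_y^{(i)}(n)+e_0^{(j)}(n)+e^{-n/j}=o(d_j(c_jn))\qquad(n\to\infty). \tag{21}$$

Choose $n_j>n_{j-1}$ at which the left side is at most $d_j(c_jn_j)/j$. Require of the later components that $\sum_{i>j}w_i\le d_j(c_jn_j)/j$. Then, for every $x$ and all sufficiently large $j$,

$$e_x(n_j)+e^{-n_j/j}\le12\,\alpha(c_jn_j)/j. \tag{22}$$

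In particular, $\alpha$ and $\beta$ do not decay geometrically.

*A reversible example.* Give component $j$ the states $0,+,-$. It leaves 0 with a small probability $p_j$ and returns with probability $\lambda_j=1/(j+1)$. Its nontrivial eigenvalues are $1-\lambda_j$ and $1-\lambda_j-p_j$, and

$$d_j(n)=w_j(1-\lambda_j)^n,\qquad e^{(j)}_0(n)=2w_j(1-\lambda_j-p_j)^n.$$

So (21) holds with $c_j=1$. The product is reversible, and $\liminf e_x(n)/\alpha(n)=0$ for every $x$. By (22), the change of time cannot be omitted from (15) or from Corollary 2.

*A nonreversible example.* Let the unsigned state of component $j$ lie in $\{0,\dots,L_j\}$. At each step it jumps to $L_j$ with probability $p_j$. Otherwise it decreases by one, or stays put if it is at 0. Then $w_j\le L_jp_j$.

The unsigned state is determined by the last $L_j$ jump decisions, and the sign is symmetric for a start at 0. Hence $e^{(j)}_0(n)=0$ for $n\ge L_j$. Requiring a jump at each multiple of $L_j$ shows that $d_j(n)\ge p_j^{1+n/L_j}$. Keep $L_jp_j$ fixed and as small as needed, and take $L_j$ large. Then $p_j^{j/L_j}$ is as close to 1 as we wish, so (21) holds with $c_j=j$. For this chain,

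$$\liminf_{n\to\infty}\frac{e_x(n)}{\alpha(cn)}=0\qquad\text{for every }x\text{ and every }c>0.$$

By (22), the lower bound (15) can fail without reversibility, even if time is changed by an arbitrary constant factor.

## 5. Conclusions.

Irreducibility and aperiodicity alone tie the error from a typical starting point to covariances of bounded functions in the stationary chain. For every subgeometric rate function, the constant $C_r$ of the error is exactly twice that of the strong mixing coefficient. For reversible chains the comparison holds in both directions at finite times, with constants that are the same for all chains, up to the change of time and the exponential term of Theorem 2.

Harris recurrence does not remove the exceptional starting points from these statements. One can always adjoin a state $x$ of probability zero with $P(x,\cdot)=\pi$. The finite-time bounds also require a time $m$ at which $\beta$ is small, and no attempt has been made to optimize $\gamma$. Finding the best dependence of $\gamma$ on $\varepsilon$ would be a first step toward numerical use of the bounds.
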